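# A range of majorants for which Newton-like methods converge up to the solvability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argyros (2003) analysed Newton-like methods by means of three majorants $w,w_0,w_1$ and two constants $b,c$. For a range of these data we find the largest first step for which convergence can be guaranteed. Suppose that $b=0$, that $w_1-w_0$ is nondecreasing, and that $v=w-w_1+w_0$ is convex with $v(\rho)=1-c$. If the first step is longer than $\eta^*=\int_0^\rho(1-c-v)$, the equation may have no solution. We prove convergence up to and including $\eta^*$, in every Banach space, in two cases. In the first, $w_0(\rho)<1$ and $w_1-w_0$ has a sufficiently small Lipschitz constant. In the second, $w$ has Lipschitz constant at most $K/\rho$ with $K<2$, and $c$ is close enough to $1$. An example shows that $K=16$ is impossible for every $c$. For differentiable $v$ with $v'>0$, the gain over the Chen–Yamamoto theorem with its best majorants is at most a factor of three, and this factor is sharp.

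*MSC:* 65J15; 47J25; 47H09; 49M15

*Keywords:* Newton-like method; Banach space; Majorizing sequence; Center-Lipschitz condition; Optimal convergence condition

## 1. Introduction

Let $X,Y$ be Banach spaces, and let $F$ be a Fréchet-differentiable map from a closed ball $\bar U(x_0,R)\subseteq X$ into $Y$. A solution of

$$F(x)=0 \tag{1}$$

is often sought by a Newton-like method

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n)\quad(n\ge0), \tag{2}$$

in which $A(x)\in L(X,Y)$ stands in for $F'(x)$. Semilocal theorems for (2) descend from that of Kantorovich [10]. They were given by Rheinboldt [12], Dennis [7], Yamamoto [13], and Chen and Yamamoto [4], among others. Argyros [1] introduced the following conditions, in which we take his additive constant $b$ in (3) to be zero:

$$\|A(x_0)^{-1}[A(x)-A(x_0)]\|\le w_0(\|x-x_0\|), \tag{3}$$

$$\|A(x_0)^{-1}[F'(y)-A(x)]\|\le w(\|x-x_0\|+\|y-x\|)-w_1(\|x-x_0\|)+c, \tag{4}$$

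$$\|A(x_0)^{-1}F(x_0)\|\le\eta. \tag{5}$$

The case $w_1=w_0$ is that of [4]. The point of [1] is that $w_0$ may be smaller than $w_1$, and that a larger $\eta$ is then admissible. Related refinements appear in [2,3]. Newton's method under a center condition alone is treated in [8,9].

We ask how large $\eta$ can be. Let $w_1-w_0$ be nondecreasing, let $v=w-w_1+w_0$ be convex, and put

$$\eta^*=\int_0^\rho(1-c-v(t))\,dt,\qquad\text{where } v(\rho)=1-c. \tag{6}$$

The classical majorant principle [10] shows that (1) is solvable for $\eta\le\eta^*$. A scalar example shows that it need not be solvable for $\eta>\eta^*$. To our knowledge, convergence of (2) up to $\eta^*$ has been established only for $w_1=w_0$ and for the chord method. The majorizing sequence of [1] stops short of $\eta^*$ whenever $w_1-w_0$ is strictly increasing (Remark 1).

Theorem 3 shows that $\eta\le\eta^*$ is nevertheless the exact convergence condition in the two ranges (a) and (b) of Theorem 2. With $\ell$ the Lipschitz constant of $w$ on $[0,\rho]$, range (b) contains $\ell\rho\le1$, $c\ge0.99$. It also contains $\ell\rho\le K$ for any $K<2$ once $c$ is close enough to $1$. Within it, $w_1/w_0$ can be arbitrarily large. Theorem 4 shows that convergence can fail at $\ell\rho=16$, and Theorem 5 measures the gain over [4].

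Our results have three limitations. We do not find the best constant between $2$ and $16$. The constant in range (a) is very small, so that case is qualitative. Both ranges require $w_0(\rho)<1$, which excludes the usual data $c=0$, $w=w_1$ of Newton's method itself.

The proof compares the iterates of (2) with every point of a curve of chord iterates. Comparing two iterations through a recursion in two indices is an idea from nonlinear semigroup theory, due to Crandall and Liggett [6] and Kobayashi [11]. A related recursion is used for averaged iterations in [5].

## 2. Semilocal analysis under three majorants

We first record the result with which ours will be compared, in the form quoted in [1, Theorem 1].

**Theorem 1** (Chen and Yamamoto [4]). *Let $\bar w(0)=\bar w_0(0)=0$, let $\bar w_0$ be differentiable with $\bar w_0'>0$, and let $\bar w(r+t)-\bar w_0(r)$ be nondecreasing in $r$ for each $t\ge0$. Let $\bar b,\bar c\ge0$ and $\bar b+\bar c<1$. Suppose that on $\bar U(x_0,R)$ condition (3) holds with $\bar w_0+\bar b$ in place of $w_0$, and (4) holds with $\bar w,\bar w_0,\bar c$ in place of $w,w_1,c$. If (5) holds and*

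$$\eta\le\int_0^R(1-\bar b-\bar c-\bar w(t))\,dt, \tag{7}$$

*then (2) converges to a solution of (1).*

**Standing assumptions.** The functions $w,w_0,w_1$ are continuous and nondecreasing on $[0,\infty)$ and vanish at $0$, and $0\le c<1$. As in [1],

$$\omega(r,t)=w(r+t)-w_1(r)+c$$

is nondecreasing in each variable. In addition, $g=w_1-w_0$ is nondecreasing, and $v=w-g$ is convex and not identically zero. Then $v\ge w_0$, and (6) defines $\rho$ uniquely.

Let $L,\lambda,\ell$ be the least Lipschitz constants of $v,g,w$ on $[0,\rho]$, so that $L\le\ell\le L+\lambda$. Put

$$u(r)=1-c-v(r),\qquad \psi(r)=\int_r^\rho u(t)\,dt,\qquad f(r)=r+\psi(r),$$

$$q(r)=1-w_0(r),\qquad q_*=q(\rho),\qquad S=\frac{L\rho}{1-c}\ge1 .$$

The function $\psi$ is convex and nonnegative, and $\psi(0)=\eta^*$. Also $f'=c+v$ and $f(\rho)=\rho$.

For $0\le r<\rho$ and $h=\rho-r$ we have

$$\frac{(1-c)h}{\rho}\le u(r)\le Lh,\qquad \frac{u(r)^2}{2L}\le\psi(r)\le u(r)h-\frac{u(r)^2}{2L}. \tag{8}$$

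The first pair holds because $u$ is concave and $L$-Lipschitz. The lower bound on $\psi$ follows from $u(r)^2/2=\int_r^\rho uv'$. The upper bound follows by integrating $u(t)\le\min\{u(r),L(\rho-t)\}$. In particular, $(1-c)\rho/2\le\eta^*\le\rho$.

The same integral formula gives $u^2\ge2v'\psi$ almost everywhere. Hence $(u^2/\psi)'\ge0$, and on $[0,\rho)$

$$u/\sqrt\psi\ \text{ is nondecreasing},\qquad \sqrt\psi\ \text{ is concave},\qquad \psi(r)\ge\eta^*(h/\rho)^2. \tag{9}$$

Next, $q(r)-u(r)=\omega(r,0)\ge c$. Therefore $q_*\ge c$, and

$$\frac{\psi(r)}{q(r)}\le\frac{u(r)h}{u(r)+c}\le(1-c)h. \tag{10}$$

Finally, put $\delta(r,s)=\int_0^s[g(r+t)-g(r)]\,dt\ge0$. Then

$$\int_0^s\omega(r,t)\,dt=q(r)s+\psi(r+s)-\psi(r)+\delta(r,s), \tag{11}$$

$$\int_0^s\omega(r,t)\,dt\le\big(q(r)-u(r)+\tfrac12\ell s\big)s\qquad(r+s\le\rho). \tag{12}$$

We shall majorize the distance from $x_0$ and the residual by two sequences. Set $r_0=0$, $\varphi_0=\eta^*$ and, as long as $r_n<\rho$,

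$$s_n=\frac{\varphi_n}{q(r_n)},\qquad r_{n+1}=f(r_n)+w_0(r_n)s_n,\qquad \varphi_{n+1}=\int_0^{s_n}\omega(r_n,t)\,dt. \tag{13}$$

Only finitely many terms will be needed.

**Theorem 2.** *Assume one of the following.*

(a) *$q_*>0$ and $\lambda\rho\le10^{-13}q_*^2S^{-6}$.*

(b) *There are $K\ge\max\{1,\ell\rho\}$ and $Z>1$ such that $2Z(1-c)\le1$ and*

$$\frac K{2c}\left(\frac{2(100KZ)^2}{c}\right)^{2(1-c)/c}\le1-\frac1Z. \tag{14}$$

*Then there are $K\ge\max\{1,\ell\rho\}$, $Z\ge1$ and an index $N$ such that $r_0<\dots<r_N<\rho$ and*

$$\varphi_N\le Z\psi(r_N),\qquad \rho-r_N\le\frac{q_*\rho}{(100KZ)^2}. \tag{15}$$

*Condition (b) holds if $\ell\rho\le1$ and $c\ge0.99$. For each $K<2$ there is $c(K)<1$ such that (b) holds whenever $\ell\rho\le K$ and $c\ge c(K)$.*

**Proof.** Write $h_n=\rho-r_n$, $\psi_n=\psi(r_n)$ and $E_n=\varphi_n-\psi_n$. Then $E_0=0$ and $r_{n+1}=r_n+s_n-E_n$. By (11),

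$$E_{n+1}=E_n-[\psi(r_n+s_n-E_n)-\psi(r_n+s_n)]+\delta(r_n,s_n).$$

If $E_n\ge0$ and $s_n\le h_n$, the bracket lies in $[0,E_n]$, because $0\le u\le1$ on $[0,\rho]$. In that case

$$0\le E_{n+1}\le E_n+\tfrac12\lambda s_n^2,\qquad h_{n+1}\ge h_n-s_n. \tag{16}$$

In each case we choose $H\in(0,\rho)$ and let $N$ be the first index with $h_N\le H$. This index exists, since $r_{n+1}-r_n\ge\psi(\rho-H)>0$ while $h_n>H$.

*Case (a).* Take $K=2S$ and $Z=2$, noting that $\ell\rho\le S+1\le K$. Put

$$H=\frac{q_*\rho}{(400S)^2},\qquad H'=\frac H{4S},\qquad \bar E=\eta^*(H'/\rho)^2\le q_*H'.$$

We claim that $h_n\ge H'$ and $0\le E_n\le\bar E$ for $n\le N$. By (9) this implies $\varphi_n\le2\psi_n$, and hence (15).

The claim is clear for $n=0$. Suppose that it holds up to some $n<N$. Using (8) and $q(r_n)\ge\max\{u(r_n),q_*\}$, we get

$$s_n\le h_n-\frac{u(r_n)}{2L}+\frac{\bar E}{q_*}\le h_n-\frac{h_n}{2S}+H'\le h_n-H'.$$

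So (16) applies, and $h_{n+1}\ge H'$. For $k\le n$, the bound $\varphi_k\le2\psi_k$ gives $s_k\le2(r_{k+1}-r_k)$. With (10) it also gives $s_k\le2(1-c)\rho\le4\eta^*$. Therefore

$$E_{n+1}\le\frac\lambda2\sum_{k\le n}s_k^2\le4\lambda\rho\,\eta^*\le\bar E,$$

where the last step uses $64\cdot400^4<10^{13}$.

*Case (b).* Put $H=c\r_{}ho/(100KZ)^2$ and $\nu=(1-c)/c$, and let $W_n=E_n/\varphi_n$. We claim that for $n\le N$

$$h_n\ge H/2,\qquad 0\le W_n\psi_n^\nu\le\frac{\ell r_n}{2c}(\eta^*)^\nu. \tag{17}$$

By (9) and (14), this implies

$$W_n\le\frac K{2c}(2\rho/H)^{2\nu}\le1-\frac1Z .$$

Thus $\varphi_n\le Z\psi_n$, and (15) follows because $c\le q_*$.

Again the claim is clear for $n=0$. Suppose that it holds for some $n<N$. By (10), $s_n\le Z(1-c)h_n\le h_n/2$. So (16) gives $h_{n+1}\ge H/2$ and $W_{n+1}\ge0$.

Abbreviate $u=u(r_n)$, $q=q(r_n)$, $a=1-q$, $s=s_n$ and $W=W_n$. Then $\psi_n=qs(1-W)$ and

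$$\Delta:=r_{n+1}-r_n=s(1-W+aW).$$

Convexity of $\psi$ and (12) give

$$\psi_{n+1}\ge\psi_n-u\Delta=s[(q-u)(1-W)-uaW],\qquad \varphi_{n+1}\le s(q-u+\tfrac12\ell s).$$

Since $q-u\ge c$ and $a\le1-c$, it follows that

$$W_{n+1}-W\le\frac{\frac12\ell s(1-W)+uaW}{q-u+\frac12\ell s}\le\frac{\ell\Delta}{2c}+\nu uW .$$

By (9), $\log\psi$ is concave. As $\Delta\ge\psi_n$, this gives $\psi_{n+1}\le\psi_ne^{-u}$. Using $1+\nu u\le e^{\nu u}$, we obtain

$$W_{n+1}\psi_{n+1}^\nu\le W_n\psi_n^\nu+\frac{\ell\Delta}{2c}(\eta^*)^\nu ,$$

which proves (17) for $n+1$.

For $K=1$, $Z=4$ and $c\ge0.99$, the left side of (14) is at most $e^{26/99}/1.98<3/4$. For fixed $K\in[1,2)$ and fixed $Z$, it tends to $K/2$ as $c\to1$. Choosing $Z$ with $1-1/Z>K/2$ proves the last assertion. □

The next theorem is our main result.

**Theorem 3.** *Let the standing assumptions hold, together with (a) or (b) of Theorem 2. Let $X,Y$ be any Banach spaces, let $A(x_0)$ be invertible, and let (3)–(5) hold for $x,y\in\bar U(x_0,\rho)$. If*

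$$\eta\le\eta^*,$$

*then the iterates (2) are well defined, stay in $U(x_0,\rho)$, and converge to the only solution of (1) in $\bar U(x_0,\rho)$.*

*Conversely, for every $\eta>\eta^*$ there are functions $F,A$ on $\mathbb R$ that satisfy (3)–(5) everywhere and for which (1) has no solution. This part needs only the standing assumptions.*

**Proof.** Translate and multiply by $A(x_0)^{-1}$, so that $x_0=0$ and $A(0)=I$. Put $T(x)=x-F(x)$ and $B(x)=I-A(x)$.

Conditions (3) and (4), with $y=x$, give $\|T'(x)\|\le c+v(\|x\|)=f'(\|x\|)$. Also $\|T(0)\|\le f(0)$. Let $\|x\|\le\tau\le\rho$ and $\|y\|\le\tau'\le\rho$. Since $f'$ is nondecreasing, the mean value inequality along segments yields, for any $Z>0$,

$$\begin{gathered}\|T(x)\|\le f(\tau),\\ \|x-y\|\le Z|\tau-\tau'|\ \Longrightarrow\ \|T(x)-T(y)\|\le Z|f(\tau)-f(\tau')|.\end{gathered} \tag{18}$$

In the same way, (4) gives

$$\|F(y)-F(x)-A(x)(y-x)\|\le\int_0^{\|y-x\|}\omega(\tau,t)\,dt. \tag{19}$$

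By the Banach lemma, $\|A(x)^{-1}\|\le1/q(\tau)$. Moreover, (2) can be written as

$$x_{n+1}=T(x_n)+B(x_n)(x_{n+1}-x_n). \tag{20}$$

Suppose that $\|x_n\|\le r_n<\rho$ and $\|F(x_n)\|\le\varphi_n$. Then $\|x_{n+1}-x_n\|\le s_n$, and (18) and (20) give $\|x_{n+1}\|\le r_{n+1}$. If $r_{n+1}<\rho$, then (19) gives $\|F(x_{n+1})\|\le\varphi_{n+1}$. By induction, at the index $N$ of Theorem 2,

$$\|x_N\|\le r_N,\qquad\|F(x_N)\|\le Z\psi(r_N).$$

Together with (15), these are the hypotheses of Theorem 6 in Section 3. That theorem gives convergence.

For uniqueness, let $y^*\in\bar U(0,\rho)$ be any solution. By (18) and induction, $\|y^*-T^n(0)\|\le\rho-f^n(0)$. The right side tends to zero.

For the converse, write $x^+=\max\{x,0\}$, take $x_0=0$, and let

$$F(x)=x-\eta-\int_0^x(c+v(t^+))\,dt,\qquad A(x)=1-w_0(x^+). \tag{21}$$

Then $F(x)=-\psi(x)-(\eta-\eta^*)<0$ for $x\ge0$, and clearly $F(x)<0$ for $x<0$. Conditions (3) and (5) are immediate.

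To check (4), put $r=x^+$ and $t=|y^+-x^+|$. We have

$$A(x)-F'(y)=c+v(y^+)-w_0(r)\le c+v(r+t)-w_0(r)\le\omega(r,t).$$

The left side is nonnegative if $y^+\ge r$. If $y^+=r-t$, its negative is at most

$$w_0(r)-w_0(r-t)\le w_1(r)-w_1(r-t)\le\omega(r-t,t)\le\omega(r,t).$$

Since $\omega(r,t)\le\omega(|x|,|y-x|)$, condition (4) holds. □

**Remark 1.** The majorizing sequence of [1] is given by $t_0=0$, $t_1=\eta$ and

$$q(t_{n+1})(t_{n+2}-t_{n+1})=\int_0^{t_{n+1}-t_n}\omega(t_n,s)\,ds .$$

Summing (11) gives

$$q(t_n)(t_{n+1}-t_n)=\psi(t_n)+\eta-\eta^*+\sum_{k<n}\delta(t_k,t_{k+1}-t_k).$$

So if the sequence increases to a limit, then $\eta\le\eta^*-\sum_k\delta(t_k,t_{k+1}-t_k)$. For strictly increasing $g$, this excludes $\eta=\eta^*$. Estimating the first residual by the center condition, as in [3], removes only the term $k=0$ from the sum.

**Remark 2.** Our convergence proof uses differentiability only through (18) and (19). Suppose that $A(x_0)^{-1}G$ is Lipschitz with constant $c_1$. Then both estimates hold for $F+G$, with $c+c_1$ in place of $c$ and with $\eta$ bounding $\|A(x_0)^{-1}(F+G)(x_0)\|$. With these changes, Theorem 3 covers the iteration

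$$x_{n+1}=x_n-A(x_n)^{-1}(F(x_n)+G(x_n)).$$

**Example 1.** Normalize $A(x_0)=I$. Suppose that $F'$ is $\ell$-Lipschitz and that

$$\|A(x)-I\|\le\ell_0\|x-x_0\|,\qquad\|F'(x)-A(x)\|\le M\|x-x_0\|+c,$$

where $0<M+\ell_0\le\ell$. We may take $w(r)=\ell r$, $w_1(r)=(\ell-M)r$ and $w_0(r)=\ell_0r$. The condition of Dennis and Yamamoto [7,13] is then $2\ell\eta\le(1-c)^2$. Under (a) or (b), Theorem 3 replaces it by the optimal condition

$$2(M+\ell_0)\eta\le(1-c)^2 .$$

For instance, this applies when $c=0.99$ and $\ell\le100(M+\ell_0)$.

We now show that some restriction on the majorants is needed, and that the bound on $\ell\rho$ in (b) has the right order.

**Theorem 4.** *Let $0\le c<1$, $w_0(r)=\ell_0r$ and $w(r)=w_1(r)=\ell r$, with $\ell_0>0$ and $\ell\rho\ge16$. There are $F\in C^1(\mathbb R)$ and a continuous $A$, satisfying (3)–(5) on $\mathbb R$ with $\eta=\eta^*$, for which (2) ends in a cycle of length two.*

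**Proof.** Rescale so that $\ell_0=1$ and $\rho=1-c$. For the problem (21) with $\eta=\eta^*$, the numbers $u_n=\rho-x_n$ satisfy

$$u_{n+1}=u_n-\frac{u_n^2}{2(c+u_n)}.$$

Let $k\ge1$ be the first index with $u:=u_k\le\rho/2$. The right side of the recursion increases with $u_n$. Evaluating it at $\rho/2$ gives

$$u\ge\frac{(1-c)(1+3c)}{4(1+c)}.$$

Let $J=[x_k,x_{k+1}]$, which has length $s=u^2/(2(c+u))$, and put $\bar u=u-s/2$. Choose a continuous $\chi:\mathbb R\to[0,1]$ that is supported in $J$ and has mean $1-\varepsilon$ over $J$. Define a new problem by $F(0)=-\eta^*$ and

$$A(x)=1-x^++\mu\operatorname{dist}(x,\mathbb R\setminus J),\qquad F'=A-c+2c\chi,\qquad \mu=\frac{4(\bar u+2c\varepsilon)}s .$$

Then $|F'-A|\le c$, and $A$ is $(1+\mu)$-Lipschitz. As $\varepsilon\to0$,

$$1+\mu\to7+\frac{8c}u\le7+\frac{32c(1+c)}{(1-c)(1+3c)}<\frac{16}{1-c}\le\ell .$$

The strict inequality reduces to $(11c+9)(c-1)<0$. Also $\mu s/2\to2\bar u<2x_k$. So for small $\varepsilon$ we have $|A(x)-1|\le|x|$, and (3)–(5) hold.

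The iterates up to $x_{k+1}$ are unchanged, and $F(x_k)=-A(x_k)s$. The mean of $F'$ over $J$ is

$$2c+\bar u+\mu s/4-2c\varepsilon=2(c+\bar u)=A(x_k)+A(x_{k+1}).$$

Hence $F(x_{k+1})=A(x_{k+1})s$, and so $x_{k+2}=x_k$. □

A fair comparison with Theorem 1 must allow its majorants to be chosen afresh for each problem.

**Theorem 5.**

(i) *Under the standing assumptions, let $v$ be differentiable with $v'>0$. Then Theorem 1 applies to every problem that satisfies (3)–(5) on $\bar U(x_0,\rho)$ with $\eta\le\eta^*/3$. Thus no convergence theorem that uses only these data can enlarge the admissible $\eta$ by a factor greater than three.*

(ii) *For each $\varepsilon>0$ there are linear majorants satisfying (b), and scalar functions $F',A$ satisfying (3) and (4), for which every admissible choice of majorants in Theorem 1 requires $\eta\le(\frac13+\varepsilon)\eta^*$.*

**Proof.** (i) Normalize as in the proof of Theorem 3. With $r=\|x\|$ and $t=\|y-x\|$,

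$$\|F'(y)-A(x)\|\le c+v(r+t)+w_0(r)\le c+3v(r+t)-v(r).$$

By convexity, the last expression is nondecreasing in $r$. So we may take $\bar w=3v$, $\bar w_0=v$, $\bar b=0$, $\bar c=c$ and $R=\rho/3$. Since $3v(t)\le v(3t)$, the integral in (7) is at least $\eta^*/3$. The final assertion follows from the converse part of Theorem 3.

(ii) Take $c\ge0.99$, $\ell=1/(1-c)$, $w_0(r)=r$ and $w(r)=w_1(r)=\ell r$. Then $\ell\rho=1$, so (b) holds.

Put $\beta=(\ell+1)/(\ell-1)$. Let $a$ vanish on $(-\infty,0]$ and interpolate linearly the values $a(\beta^j)=(-1)^j\beta^j$, $j\in\mathbb Z$. Then $a$ is $\ell$-Lipschitz and $|a(x)|\le|x|$. So $A=1-a$ and $F'=A+c$ satisfy (3) and (4) with $x_0=0$.

For $x=\beta^{2j}$ and $y=\beta x$, any majorants in Theorem 1 must satisfy

$$\bar w_0(x)+\bar b\ge x,\qquad \bar w(y)-\bar w_0(x)+\bar c\ge c+x+y .$$

Hence $\bar w(y)+\bar b+\bar c\ge c+3x$. Every interval $(t/\beta^2,t]$ contains such a $y$, so $\bar w(t)+\bar b+\bar c\ge c+3t/\beta^3$ for $0<t\le R$. The integral in (7) is therefore at most $\beta^3(1-c)^2/6=\beta^3\eta^*/3$. Finally, $\beta\to1$ as $c\to1$. □

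## 3. Local analysis near the critical sphere

It remains to follow the iterates once their bound $r_n$ is close to $\rho$. We keep the normalization and the estimates (18)–(20) from the proof of Theorem 3. Conditions (a) and (b) play no part here.

**Theorem 6.** *Let the standing assumptions hold with $q_*>0$, and let (3)–(5) hold on $\bar U(0,\rho)$ with $\eta\le\eta^*$. Let $K\ge\max\{1,\ell\rho\}$ and $Z\ge1$. Suppose that some iterate satisfies*

$$\|x_N\|\le\tau_0<\rho,\qquad\|F(x_N)\|\le Z\psi(\tau_0),\qquad\rho-\tau_0\le\frac{q_*\rho}{(100KZ)^2}. \tag{22}$$

*Then all later iterates are well defined, lie in $U(0,\rho)$, and converge to a solution of (1).*

**Proof.** *Step 1: a curve of chord iterates.* By (8) and (22), $u(\tau_0)<1$, so $f$ is strictly increasing on $[\tau_0,\rho]$. The intervals $[f^j(\tau_0),f^{j+1}(\tau_0)]$, $j\ge0$, cover $[\tau_0,\rho)$. On the first of them, let $p$ run affinely from $x_N$ to $T(x_N)$. Extend $p$ by

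$$p(f(\tau))=T(p(\tau)).$$

By (18) and induction on $j$, we have $\|p(\tau)\|\le\tau$, and $p$ is $Z$-Lipschitz. So $p$ extends continuously to $\rho$, and $x^*=p(\rho)$ is a fixed point of $T$, that is, a solution of (1).

Let $\|x\|\le r\le\rho$ and $x_+=x-A(x)^{-1}F(x)$. For $z=p(\tau)$, identity (20) gives

$$x_+-T(z)=[F(z)-F(x)-A(x)(z-x)]+B(x)(x_+-z).$$

By (19), we obtain the comparison inequality

$$\|x_+-p(f(\tau))\|\le\int_0^{\|x-p(\tau)\|}\omega(r,s)\,ds+w_0(r)\,\|x_+-p(\tau)\|. \tag{23}$$

*Step 2: a family of parabolas.* Put

$$\sigma_0=\frac{u(\tau_0)}{40\ell Z},\qquad t_0=\tau_0+\tfrac32\sigma_0 .$$

By (8), $t_0<\rho$. For $t_0\le t<\rho$ define

$$\sigma(t)=\sigma_0\sqrt{\frac{\psi(t)}{\psi(t_0)}},\qquad \Theta_t(\tau)=2\sigma(t)+\frac{(\tau-t)^2}{2\sigma(t)} .$$

We claim that at every $t\in[t_0,\rho)$

$$38\ell Z\sigma\le u,\qquad 250\,\psi\le q_*\sigma,\qquad 6(1-c)\psi^2\le q_*\sigma^2u. \tag{24}$$

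By (9), the ratios $\sigma/u$, $\psi/\sigma$ and $\psi^2/(\sigma^2u)$ are nonincreasing. It is therefore enough to check (24) at $t_0$.

There, $u(t_0)\ge u(\tau_0)-\frac32\ell\sigma_0\ge\frac{77}{80}u(\tau_0)$, which gives the first inequality. With $y=(\rho-\tau_0)/\rho$, (8) gives

$$\psi(t_0)\le u(\tau_0)\rho y\le40KZ\sigma_0y .$$

The second inequality now follows from (22). For the third, (22) and (8) give

$$(1-c)\psi(t_0)^2\le0.16\,q_*\sigma_0^2(1-c)y\le0.16\,q_*\sigma_0^2u(\tau_0)\le\tfrac16q_*\sigma_0^2u(t_0).$$

Call a pair $(x,t)$ *admissible* if $t_0\le t<\rho$ and

$$\|x-p(\tau)\|\le Z\Theta_t(\tau)\quad\text{for all }\tau\in[\tau_0,\rho]. \tag{25}$$

The pair $(x_N,t_0)$ is admissible, because $\|x_N-p(\tau)\|\le Z(\tau-t_0+\frac32\sigma_0)\le Z\Theta_{t_0}(\tau)$.

Now fix an admissible pair $(x,t)$, and write $u,\psi,\sigma$ for the values at $t$. By (8) and (24), $\rho-t\ge u/\ell\ge38Z\sigma$. Taking $\tau=t$ in (25) gives

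$$\|x\|\le r:=t+2Z\sigma<\rho .$$

Put $a=w_0(r)\le1-c$ and $q=1-a\ge q_*$, and define

$$\Phi(\tau)=\tau+\psi(\tau)/q,\qquad t_+=\Phi(t),\qquad\mu=\sigma(t_+)/\sigma\le1 .$$

By (24), $t<t_+\le t+\sigma/250<\rho$. Steps 3 and 4 show that $(x_+,t_+)$ is admissible.

*Step 3: a scalar inequality.* From (8) and (24),

$$u^2\le2\ell\psi\le qu/4750,\qquad \sigma u\le\frac{u^2}{38\ell}\le\frac\psi{19}.$$

Convexity of $\psi$ gives $\mu^2\ge1-u/q$. Since $u/q\le1/4750$, it follows that $\mu\ge1-0.51u/q\ge0.99$.

Let $J=[t-\frac54\sigma,t+\frac54\sigma]$, which is contained in $[\tau_0,\rho)$. For $\tau\in J$,

$$|u(\tau)-u|\le\frac u{30},\qquad\psi(\tau)\le\psi+\tfrac54\cdot\tfrac{31}{30}\,\sigma u\le1.1\psi,\qquad\Theta_t(\tau)\le3\sigma. \tag{26}$$

Fix $\tau=t+\xi\sigma\in J$. By the mean value theorem, $\Phi(\tau)-t_+=\theta\xi\sigma$, where $\theta=1-\bar u/q$ and $\bar u$ is a value of $u(\cdot)$ on $J$. Thus $\theta>0$ and

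$$\mu-\theta\ge\left(\tfrac{29}{30}-0.51\right)\frac uq\ge0.45\,\frac uq .$$

A direct computation gives

$$\Theta_{t_+}(\Phi(\tau))-\theta\,\Theta_t(\tau)=\sigma(\mu-\theta)\Big(2-\frac{\theta\xi^2}{2\mu}\Big)\ge0.54\,\frac{\sigma u}q. \tag{27}$$

Since $f(\tau)=a\tau+q\Phi(\tau)$ and $\Theta_{t_+}$ is quadratic,

$$\Theta_{t_+}(f(\tau))-a\Theta_{t_+}(\tau)=q\,\Theta_{t_+}(\Phi(\tau))-\frac{a\psi(\tau)^2}{2q\mu\sigma}.$$

By (24) and (26), the last fraction is at most $\frac{1.21}{12\cdot0.99}\sigma u<0.11\sigma u$. With (27), this gives

$$\Theta_{t_+}(f(\tau))-a\Theta_{t_+}(\tau)\ge(q-\bar u)\Theta_t(\tau)+0.43\,\sigma u. \tag{28}$$

On the other hand, $r+Z\Theta_t(\tau)\le t+5Z\sigma<\rho$. Moreover, by (24) and (26),

$$\big(\bar u-u(r)+\tfrac12\ell Z\Theta_t(\tau)\big)\Theta_t(\tau)\le3\Big(\frac1{30}+\frac2{38}+\frac3{76}\Big)\sigma u<0.38\,\sigma u .$$

Combining this with (12) and (28), we obtain

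$$\int_0^{Z\Theta_t(\tau)}\omega(r,s)\,ds+aZ\Theta_{t_+}(\tau)\le Z\Theta_{t_+}(f(\tau))\qquad(\tau\in J). \tag{29}$$

*Step 4: a maximum principle.* Let

$$m=\max_{\tau\in[\tau_0,\rho]}\big(\|x_+-p(\tau)\|-Z\Theta_{t_+}(\tau)\big).$$

The first term is $Z$-Lipschitz in $\tau$. Outside $J_+=[t_+-\mu\sigma,t_++\mu\sigma]$, the parabola $\Theta_{t_+}$ grows away from $J_+$ with slope at least $1$. So the maximum is attained at some $\tau'\in J_+$.

By (24) and (26), $f(t-\frac54\sigma)\le t-\sigma$. Therefore $J_+\subseteq[t-\sigma,t+\frac54\sigma]\subseteq f(J)$, and we can write $\tau'=f(\tau)$ with $\tau\in J$. Now (23), (25) and (29) give

$$\|x_+-p(\tau')\|\le\int_0^{Z\Theta_t(\tau)}\omega(r,s)\,ds+a\big(Z\Theta_{t_+}(\tau)+m\big)\le Z\Theta_{t_+}(\tau')+am .$$

Thus $m\le am$. Since $a<1$, we get $m\le0$, so $(x_+,t_+)$ is admissible.

*Step 5: convergence.* By induction there are admissible pairs $(x_{N+j},t_j)$ for all $j\ge0$, with $\|x_{N+j}\|<\rho$ and $t_j+\psi(t_j)\le t_{j+1}<\rho$. Since $\rho$ is the only zero of $\psi$, we have $t_j\to\rho$, and hence $\sigma(t_j)\to0$. Finally,

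$$\|x_{N+j}-x^*\|\le\|x_{N+j}-p(t_j)\|+\|p(t_j)-p(\rho)\|\le2Z\sigma(t_j)+Z(\rho-t_j)\longrightarrow0 .\qquad\square$$

## References

[1] I.K. Argyros, An improved error analysis for Newton-like methods under generalized conditions, J. Comput. Appl. Math. 157 (2003) 169–185.

[2] I.K. Argyros, Weaker conditions for the convergence of Newton-like methods, Rev. Anal. Numér. Théor. Approx. 36 (2007) 39–49.

[3] I.K. Argyros, S. Hilout, Weaker conditions for the convergence of Newton's method, J. Complexity 28 (2012) 364–387.

[4] X. Chen, T. Yamamoto, Convergence domains of certain iterative methods for solving nonlinear equations, Numer. Funct. Anal. Optim. 10 (1989) 37–48.

[5] R. Cominetti, J.A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014) 757–772.

[6] M.G. Crandall, T.M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, Amer. J. Math. 93 (1971) 265–298.

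[7] J.E. Dennis, Toward a unified convergence theory for Newton-like methods, in: L.B. Rall (Ed.), Nonlinear Functional Analysis and Applications, Academic Press, New York, 1971, pp. 425–472.

[8] A. Dubin, An improved convergence theorem for the Newton method under relaxed continuity assumptions, arXiv:1503.03543 (2015).

[9] J.M. Gutiérrez, M.A. Hernández, Newton's method under weak Kantorovich conditions, IMA J. Numer. Anal. 20 (2000) 521–532.

[10] L.V. Kantorovich, G.P. Akilov, Functional Analysis, Pergamon Press, Oxford, 1982.

[11] Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, J. Math. Soc. Japan 27 (1975) 640–665.

[12] W.C. Rheinboldt, A unified convergence theory for a class of iterative processes, SIAM J. Numer. Anal. 5 (1968) 42–63.

[13] T. Yamamoto, A convergence theorem for Newton-like methods in Banach spaces, Numer. Math. 51 (1987) 545–557.

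*Typographical correction.* In Case (b) of the proof of Theorem 2, the definition of $H$ should read $H=c\rho/(100KZ)^2$.
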